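# Sharp Tradeoffs Between the Number of Neurons and the Size of Output Weights in Bivariate Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks derived from polynomials have few neurons and very large output weights. We determine, for some basic functions of two variables, how many neurons such weights save. The networks have one hidden layer of $N$ neurons, arbitrary input weights and offsets, and output weights whose moduli sum to at most $A$. Fix $\eta>0$, and let $N^\eta\le A\le\exp(cN^{1/6})$. Up to constants and factors $(NA)^{\pm\eta}$, the least uniform error of a logistic network is $1/(N^3A)$ for the Euclidean norm on the unit square. For the corner singularity $\operatorname{Re}z^\alpha$, with noninteger $\alpha>0$, on a sector of opening $\beta<\pi$, it is $N^{-1-\alpha\pi/\beta}A^{-(\pi-\beta)/\beta}$. The lower bounds hold for every bounded activation function. Thus error $\varepsilon$ for the norm takes $\varepsilon^{-1/4+o(1)}$ logistic neurons if each output weight is bounded by $1$, and $O(\log^6(1/\varepsilon))$ neurons if it is bounded by $\varepsilon^{-\kappa}$ with $\kappa>1$. We also show that polynomially large weights do not always suffice. On harmonic Sobolev classes of order $r$ on the disk, logistic networks with polynomially bounded $A\ge N^2$ have mean-square order $N^{-r/2}$ up to logarithms, whereas unrestricted weights attain $N^{-r}$.**

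***Index Terms*—Complexity problem for neural networks, corner singularity, harmonic measure, nearly exponential activation function, order of approximation, size of weights.**

## I. Introduction

### A. Background

Ritter [17] turns algebraic polynomials into exponential sums, and these into networks with one hidden layer. The method applies to all *nearly exponential* activation functions, among them $1/(1+e^{-t})$, $\tanh t$, and $e^t\wedge1$. Its drawback is that the output weights are large and cancel one another. In Comment III-C b) of that paper he points to a tradeoff between the number of neurons and the size of the weights. He observes that one neuron needs a large weight to approximate the identity, and that a construction of Mhaskar and Micchelli [12] keeps the weights small by roughly squaring the number of neurons. This leaves open whether giving up large weights really costs many neurons, and at what rate the two resources can be exchanged.

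Full smoothness classes offer little room for a gain. On a Sobolev ball of order $r$ in $d$ variables, logistic networks with arbitrary weights cannot beat the order $(N\log N)^{-r/d}$ [10], and prescribed hidden parameters attain the optimal exponent [6]. Bounds for such classes that take the size of the parameters into account appear in [8] and [20]; see also [2] for analytic activation functions. Petersen, Raslan, and Voigtlaender [16] show that weights can be forced to diverge when the architecture is *fixed*. Vardi and Shamir [19] remove large weights from ReLU networks by *adding layers*. For *prescribed* systems of plane waves or fundamental solutions, exponentially large coefficients are known to be unavoidable in certain problems [3], [15].

In this paper the size of the hidden layer varies, and the input weights and offsets are free. We obtain the rate of exchange, with the exact exponents, for the Euclidean norm and for the standard singularities at a convex corner. These functions can be approximated arbitrarily well with slowly growing weights. Nevertheless, large weights save exponentially many neurons. We then show that, for harmonic functions on the disk in the mean-square norm, the squaring mentioned in [17] is necessary up to logarithms, even if weights of any fixed polynomial size are admitted. We know of no earlier matching bounds of either kind.

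### B. Outline

Section II states the main result, Theorem 2.1, and proves its upper bound. The construction expresses a function of $z=x_1+ix_2$ through ridge functions by a formula of Carleman's type, cf. [1]. It also uses a Stieltjes integral familiar from rational approximation at corners [7]. Root-exponential rates at corners are known for *deep* networks [11]; here they are obtained with one hidden layer.

Section III proves the lower bound for arbitrary sums of bounded ridge functions. Corollary 3.4 treats bounds on the individual weights. Proposition 3.5 extends the exponential gap, though not the exact exponents, to cubes of any dimension $d\ge2$ and to all bounded nearly exponential activation functions.

Section IV concerns harmonic functions. Oskolkov [14] discovered that they profit from coalescing directions in approximation by general ridge functions. We count neurons and bound the weights. The lower bound compares a determinant with singular values, in the spirit of Morgenstern's argument for circuits with bounded coefficients [13].

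### C. Notation

We identify $\boldsymbol x\in\boldsymbol R^2$ with $z=x_1+ix_2$, and a unit vector $\boldsymbol\theta$ with $e^{i\vartheta}$. Powers and logarithms are principal values. A *network of type $\sigma$* with $N$ neurons is a sum

$$\sum_{j=1}^N a_j\,\sigma(\boldsymbol\lambda_j\cdot\boldsymbol x+b_j),$$

and its *weight* is $\sum_j|a_j|$. Complex $a_j$ are allowed in intermediate steps, since taking real parts does not increase the weight. We write $\sigma^L(t)=1/(1+e^{-t})$. Following [17], $\sigma$ is *nearly exponential* if $e^t$ is a uniform limit, on $t\le0$, of functions $a\sigma(\lambda t+b)+a'$.

A *ridge sum* with $N$ terms is a function $\sum_{j=1}^N h_j(\boldsymbol\theta_j\cdot\boldsymbol x)$ with bounded Borel *profiles* $h_j:\boldsymbol R\to\boldsymbol R$. Its *size* is $\sum_j\|h_j\|_\infty$. A network of weight $A$ is a ridge sum of size at most $A\|\sigma\|_\infty$.

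The letters $c,C$ denote positive constants that may change from line to line. They depend only on data fixed in advance, such as the domain, the exponents, and the activation function.

We use the following property of the trapezoidal rule [18]. Let $F$ be analytic and uniformly decaying in the strip $|\operatorname{Im}t|\le a$, with $\int|F|\le M$ on each horizontal line of the strip. Then the rule with step $h$ computes $\int_{\boldsymbol R}F$ with error at most $2M/(e^{2\pi a/h}-1)$.

## II. Uniform Approximation at a Corner by Networks of Given Weight

### A. Explanation

Fix $0<\beta<\pi$, and put

$$\omega=\beta/\pi,\qquad S=\{z:\ |z|\le1,\ |\arg z|\le\beta/2\}.$$

In Sections II and III, $f$ is one of the following functions, each homogeneous of degree $\alpha$:

i) $f(z)=\operatorname{Re}z^\alpha$, where $\alpha>0$ is not an integer;

ii) $f(z)=|z|$, where $\alpha=1$.

Define

$$\Phi(N,A)=N^{-1-\alpha/\omega}\,A^{-(1-\omega)/\omega}.\tag{1}$$

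**Theorem 2.1:** Let $\Omega$ be a compact set with $r_0S\subseteq\Omega\subseteq r_1S$ for some $r_0,r_1>0$, and let $\eta>0$. There are constants $c,C>0$ with the following properties.

a) For all $N\ge1$ and $A\ge1$, every ridge sum $g$ with $N$ terms and size at most $A$ satisfies
$$\sup_\Omega|f-g|\ge c\,\Phi(N,A)(NA)^{-\eta}.$$

b) If $N^\eta\le A\le\exp(cN^{1/6})$, there is a logistic network $g$ with at most $N$ neurons and weight at most $A$ such that
$$\sup_\Omega|f-g|\le C\,\Phi(N,A)(NA)^{\eta}.$$

By homogeneity it is enough to treat $\Omega=S$. After a rotation, the unit square is an admissible set with $\omega=1/2$. For the norm on the square, therefore, $\Phi=1/(N^3A)$.

The number $\omega$ enters as follows. For $w=e^{2i\vartheta}$ we have $z+w\bar z=2e^{i\vartheta}\,\boldsymbol\theta\cdot\boldsymbol x$. A function of $z+w\bar z$ is thus a ridge function when $|w|=1$, and a function of $z$ when $w=0$. The line $z+w\bar z=0$ crosses the sector for a fraction $\omega$ of the unit circle. The corresponding ridges cause most of the error. We suppress them at the expense of amplifying the others.

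### B. Analytic Functions of One Variable

**Lemma 2.2:** Let $J$ be a compact interval, let $\varrho:J\to(0,\infty)$ have Lipschitz constant at most $1$, and put $K=1+\int_J ds/\varrho(s)$. Suppose that $h$ is analytic and $|h|\le1$ on the union of the open disks with centers $s\in J$ and radii $\varrho(s)$. For each integer $k\ge2$ there is a logistic network with at most $CKk^3$ neurons and weight at most $CKk$ that approximates $h$ on $J$ within $CKke^{-k}$.

*Proof:* Extend $J$ beyond each endpoint $s$ by the length $\varrho(s)/2$, and let $\varrho$ decrease with slope $1$ there. The new disks lie in the old ones. Starting at the left end $s_0$, put

$$s_{j+1}=s_j+\Delta_j,\qquad\Delta_j=\varrho(s_j)/(8k),$$

and let $s_n$ be the last point in the extended interval. Then $n\le CKk$ and $|\Delta_{j+1}/\Delta_j-1|\le1/16$. For $j=0$ and $j=n$, the distance from $s_j$ to $J$ is at least $(8k-2)\Delta_j$. Hence the windows

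$$\chi_j(s)=\sigma^L\!\left(\frac{s-s_j}{\Delta_j}\right)-\sigma^L\!\left(\frac{s-s_{j+1}}{\Delta_{j+1}}\right),\qquad0\le j<n,$$

sum to $1+O(e^{-k})$ on $J$.

Fix $j$ and use the variable $y=(s-s_j)/\Delta_j$. In the strip $|\operatorname{Im}y|\le1$, the window is analytic and $|\chi_j|\le Ce^{-0.9|y|}$. Let $P$ be the Taylor polynomial of $h$ of degree $k$ at $y=0$. Its coefficient of $y^l$ has modulus at most $(8k)^{-l}$. Thus $|P|\le e^{|y|/8}$ everywhere, and $|P-h|\le C4^{-k}$ for $|y|\le2k$. It follows that $F=P\chi_j$ is within $Ce^{-k}$ of $h\chi_j$ on $J$, and that $|F|\le Ce^{-3|y|/4}$ in the strip.

The derivative of $\sigma^L$ has Fourier transform $\pi\xi/\sinh\pi\xi$. Consequently,

$$F(y)=\int_{\boldsymbol R}\frac{F(b+i/2)-F(b-i/2)}{i}\,\sigma^L(2\pi(y-b))\,db.$$

For real $y$, the integrand is analytic and $O(e^{-3|b|/4})$ in $|\operatorname{Im}b|\le1/4$. Apply the trapezoidal rule with step $1/k$, and discard the nodes with $|b|>2k$. This gives $O(k^2)$ neurons, weight $O(1)$, and error $O(e^{-k})$. Summing over $j$ finishes the proof. □

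### C. The Construction

**Proposition 2.3:** Let $\omega_1>\omega$. There is a constant $C$ such that, for all integers $k\ge2$, $0\le p\le k$, and $Ck\le n\le e^k$, some logistic network with at most $Cnk^5$ neurons has

$$\text{weight}\le k^C\left(1+n^{-\alpha}e^{\omega_1p}\right)$$

and approximates $f$ on $S$ within

$$k^C\left(n^{-1-\alpha}e^{-(1-\omega)p}+e^{-k}\right).$$

*Proof:* In case i), put $\Psi(\zeta)=\zeta^\alpha$ and $\kappa_0=-\sin(\pi\alpha)/\pi$. In case ii), put $\Psi(\zeta)=\zeta\log\zeta$ and $\kappa_0=1$. We first approximate $\Psi(z)$.

*Step 1: Coarse and fine scales.* For $z\in S$ and $|w|\le1$, the point $z+w\bar z$ lies in

$$\Sigma=\{\zeta:\ |\zeta|\le2,\ |\arg\zeta|\le(\pi+\beta)/2\}.$$

On this set $|t+\zeta|\ge c(t+|\zeta|)$ for $t\ge0$. Let $\delta=C_1k/n\le1$, with $C_1$ chosen below, and let $\delta_0=\delta e^{-k/\alpha}$. Define

$$\Psi_1(\zeta)=\Psi(\zeta)-\kappa_0\int_0^\delta\frac{t^\alpha\,dt}{t+\zeta},\qquad
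\Psi_2(\zeta)=\kappa_0\int_{\delta_0}^\delta\frac{t^\alpha\,dt}{t+\zeta}.$$

Then $\Psi=\Psi_1+\Psi_2+O(e^{-k})$ on $\Sigma$.

The jumps of the two terms of $\Psi_1$ across $(-\delta,0)$ cancel, so $\Psi_1$ is analytic off $(-\infty,-\delta]$. The same observation with $4$ in place of $\delta$ shows that $\Psi_1$ is a fixed function, analytic in $|\zeta|<4$, plus $\kappa_0\int_\delta^4t^\alpha(t+\zeta)^{-1}dt$. Hence, for every $\zeta\in\Sigma$,

$$\begin{aligned}|\Psi_1|&\le C&&\text{within distance }c(|\zeta|+\delta)\text{ of }\zeta,\\ |\Psi_2|&\le C\delta^\alpha&&\text{within distance }c(|\zeta|+\delta_0)\text{ of }\zeta.\end{aligned}\tag{2}$$

*Step 2: A damping polynomial.* The arc $I=\{-z/\bar z:\ 0\ne z\in S\}$ has normalized length $\omega$. Choose a smooth real function on the circle with mean zero that is less than $-(1-\omega)$ on $I$ and less than $\omega_1$ everywhere. It is the real part of a function analytic in the disk and vanishing at $0$.

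Exponentiate this analytic function and take a Taylor polynomial $q_0$ of sufficiently high, fixed degree. Then $q=q_0^p$ satisfies $q(0)=1$ and

$$|q|\le e^{\omega_1p}\ \text{ on the closed disk},\qquad |q|\le e^{-(1-\omega)p}\ \text{ within distance }s_0\text{ of }I,\tag{3}$$

where $s_0>0$ is a constant. As $n\ge Ck$, we may assume $\deg q\le n/2$.

*Step 3: Ridge functions.* Put

$$G(z)=\frac1n\sum_{w^n=1}\bigl[\Psi_1(z+w\bar z)+q(w)\Psi_2(z+w\bar z)\bigr].\tag{4}$$

By (2), $\Psi_1(z+w\bar z)$ is bounded and analytic for $|w|\le1+c\delta$. Its mean over the roots of unity is therefore $\Psi_1(z)+O(e^{-cn\delta})$. We choose $C_1$ so that this error is $O(e^{-k})$.

For the second term the mean is exact at $z=0$. Let $z\ne0$, $t>0$, and $w_t=-(t+z)/\bar z$. Divide $q$ by $w-w_t$. The quotient has degree less than $n$, so its mean equals its value at $0$. The remainder gives a geometric series, and we find

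$$\frac1n\sum_{w^n=1}\frac{q(w)}{t+z+w\bar z}-\frac1{t+z}=\frac{q(w_t)}{(t+z)(w_t^n-1)}.\tag{5}$$

We have $|w_t|\ge1+ct/|z|$, $\operatorname{dist}(w_t,I)\le t/|z|$, and $|t+z|\ge\max(t,|z|)$. If $t\le s_0|z|$, then (3) bounds the modulus of (5) by

$$Ce^{-(1-\omega)p}/(nt).$$

If $t>s_0|z|$, we use $|q(w_t)|\le e^{\omega_1p}|w_t|^{n/2}$ and obtain the bound $Ce^{\omega_1p-cn}/t$. This implies the previous bound, since $n\ge Ck\ge Cp$. Integration against $t^\alpha dt$ yields

$$|G-\Psi|\le C\delta^\alpha e^{-(1-\omega)p}/n+Ce^{-k}\quad\text{on }S.\tag{6}$$

*Step 4: Neurons.* Each bracket in (4) is a function of $s=\boldsymbol\theta\cdot\boldsymbol x$ on the interval $J=\boldsymbol\theta\cdot S$. After division by $C(1+\delta^\alpha e^{\omega_1p})$, it satisfies Lemma 2.2 with $\varrho(s)=c(|s|+\delta_0)$, by (2) and (3). Here $K\le Ck$, because $n\le e^k$.

Apply the lemma with a large fixed multiple of $k$. We obtain a network for $\Psi$ with $O(nk^4)$ neurons, weight at most $Ck^2(1+\delta^\alpha e^{\omega_1p})$, and an error of the form (6). Its real part settles case i).

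*Step 5: The norm.* In case ii), consider the functional

$$\mathcal LF=\int_0^1\bigl(F(w)-F(0)\bigr)w^{-3/2}\,dw-2F(0),$$

and let $F_z(w)=\Psi(z+w\bar z)$, $z=|z|e^{i\varphi}$. Substituting $w=s^2$ and integrating by parts gives

$$\mathcal LF_z=2(\bar z-z)\log(z+\bar z)-4\bar z+8|z|\arctan e^{-i\varphi}.$$

Since $\operatorname{Re}\arctan e^{-i\varphi}=\pi/4$, it follows that

$$2\pi|z|=4x_1+\operatorname{Re}\mathcal LF_z.\tag{7}$$

For $z\in\frac12S$, the functions $F_z$ are analytic and uniformly bounded on a fixed neighborhood of $[0,1]$. Interpolation at $O(k)$ Chebyshev nodes $w_l\in[0,1]$ has error $O(e^{-k})$ in the $C^1$ norm, in which $\mathcal L$ is bounded. By Markov's inequality, the Lagrange polynomials have $C^1$ norm $O(k^2)$. Thus

$$\mathcal LF_z=\sum_lc_l\Psi(z+w_l\bar z)+O(e^{-k}),\qquad\sum_l|c_l|\le Ck^3.$$

Each map $z\mapsto z+w_l\bar z$ is real linear and sends $\frac12S$ into $S$. Insert the network of Step 4 into every term, and approximate $x_1$ by Lemma 2.2. By (7) and a dilation, we obtain the assertion for $|z|$. □

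*Proof of Theorem 2.1 b):* We may assume that $N$ is large, since otherwise $A$ is bounded and the zero network suffices. With $C$ from Proposition 2.3, put

$$k=\lceil C_2\log(NA)\rceil,\qquad n=\left\lfloor\frac N{Ck^5}\right\rfloor,\qquad p=\left\lfloor\frac1{\omega_1}\log\frac{An^\alpha}{2k^C}\right\rfloor.$$

For large $C_2$ we have $p\le k$, $n\le e^k$, and $e^{-k}\le\Phi(N,A)$. The condition $A\ge N^\eta$ gives $2k^C\le A$, hence $p\ge0$. The condition $A\le\exp(cN^{1/6})$ gives $n\ge Ck$.

The resulting network has at most $N$ neurons and weight at most $A$. Up to a power of $k$, its error is at most

$$N^{-1-\alpha}(AN^\alpha)^{-(1-\omega)/\omega_1}+\Phi(N,A).$$

It remains to take $\omega_1$ close enough to $\omega$. □

## III. The Lower Bound for Arbitrary Ridge Sums

### A. Two Lemmas

Fix $0<\beta'<\beta''<\beta$. Let $\Gamma'\subset\Gamma''$ be the closed cones of these openings around the positive $x_1$-axis. The first lemma limits how much a few ridges can concentrate near the vertex. It is a planar form of the Christoffel inequality for Müntz–Legendre systems, cf. [5], and it needs no separation of the directions.

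**Lemma 3.1:** Let $u$ be a ridge sum with at most $N$ terms, the $j$th of which is constant along a vector $\boldsymbol e_j=(1,\tau_j)\in\Gamma''$. Put

$$M(s)=\int_{\{y:\,(s,y)\in\Gamma''\}}u(s,y)^2\,dy.$$

Then, for all $s\ge0$ and $\gamma>0$,

$$M(s)\le N\gamma\int_s^\infty e^{-\gamma(t-s)}M(t)\,dt.$$

*Proof:* Add zero terms so that there are exactly $N$. The operators

$$R_jU(\boldsymbol x)=\gamma\int_0^\infty e^{-\gamma t}U(\boldsymbol x+t\boldsymbol e_j)\,dt$$

commute, and $R_j$ fixes the $j$th term of $u$. Put $U_0=u$, $V_j=R_jU_{j-1}$, and $U_j=U_{j-1}-V_j$. Then $U_N=0$, so $u=\sum_jV_j$.

Along $\boldsymbol e_j$ we have $V_j'=\gamma(V_j-U_{j-1})$ almost everywhere. Differentiating $e^{-\gamma t}V_j^2$ shows that

$$V_j(\boldsymbol x)^2=\gamma\int_0^\infty e^{-\gamma t}\,(U_{j-1}^2-U_j^2)(\boldsymbol x+t\boldsymbol e_j)\,dt.$$

The region $D=\Gamma''\cap\{x_1\ge s\}$ is a disjoint union of rays in direction $\boldsymbol e_j$, and the integral along each ray is nonnegative. Keeping only the rays that start on $\{x_1=s\}$, we get

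$$\int_{\{y:\,(s,y)\in\Gamma''\}}V_j(s,y)^2\,dy\le\gamma\int_De^{-\gamma(x_1-s)}(U_{j-1}^2-U_j^2)\,d\boldsymbol x.$$

Sum over $j$ and use $u^2\le N\sum_jV_j^2$. □

From now until the end of the proof of Proposition 3.3, $g=\sum_{j\le N}h_j(\boldsymbol\theta_j\cdot\boldsymbol x)$ has size at most $A$, and

$$A\ge1,\qquad\sup_S|f-g|\le\varepsilon,\qquad0<\varepsilon\le\frac1{3N},\qquad\Lambda=\log\frac{NA}\varepsilon.\tag{8}$$

We fix two real cutoff functions of Gevrey class $2$.

- The function $\phi$ on $\boldsymbol R^2$ is radial, equals $1$ on the unit disk, and vanishes outside the disk of radius $2$.
- The function $\chi$ on the unit circle is even, with values in $[0,1]$. It equals $1$ if the line $\boldsymbol\theta^\perp$ meets $\Gamma'\setminus\{0\}$, and $0$ if this line misses the interior of $\Gamma''$.

Put $\psi(\boldsymbol y)=\chi(\boldsymbol y/\|\boldsymbol y\|)(\phi(\boldsymbol y/2)-\phi(\boldsymbol y))$. For $\mu\in\{\phi,\psi\}$ and $\xi>0$, let $\mu_\xi$ be the convolution operator with Fourier multiplier $\mu(\cdot/\xi)$. By Gevrey regularity, the kernel of $\mu_1$ is $O(e^{-c\sqrt{\|\boldsymbol x\|}})$. Its $k$th absolute moment is therefore at most $(Ck^2)^k$.

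**Lemma 3.2:** There is a constant $C_3$ such that, if $\boldsymbol x\in\Gamma''$, $\|\boldsymbol x\|\le1/2$, and $\xi\|\boldsymbol x\|\ge C_3\Lambda^2$, then

$$|\phi_\xi g(\boldsymbol x)-f(\boldsymbol x)|\le C\varepsilon,\qquad|\psi_\xi g(\boldsymbol x)|\le C\varepsilon.$$

*Proof:* Let $\tilde g$ equal $f$ on $S$ and $g$ elsewhere. Replacing $g$ by $\tilde g$ changes the convolutions by $O(\varepsilon)$, and $|\tilde g|\le A$. The function $f$ is analytic and bounded in a complex ball of radius $c\|\boldsymbol x\|$ about $\boldsymbol x$, whose real points lie in $S$. So its Taylor polynomial $P$ of degree $k-1$ at $\boldsymbol x$ satisfies

$$|\tilde g(\boldsymbol x+\boldsymbol y)-P(\boldsymbol y)|\le A\,(C\|\boldsymbol y\|/\|\boldsymbol x\|)^k\quad\text{for all }\boldsymbol y\in\boldsymbol R^2.$$

As $\mu$ is constant near $0$, the operator $\mu_\xi$ multiplies polynomials by $\mu(0)$. Hence

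$$|\mu_\xi\tilde g(\boldsymbol x)-\mu(0)f(\boldsymbol x)|\le A\left(\frac{Ck^2}{\xi\|\boldsymbol x\|}\right)^k.$$

Take $k=\lceil\Lambda\rceil$ and $C_3$ large. □

### B. The Main Estimate

**Proposition 3.3:** Let $\omega'=\beta'/\pi$. Under (8),

$$N^{-\alpha}\le e^{C\sqrt\Lambda}\,(N\varepsilon)^{\omega'}A^{1-\omega'}.$$

*Proof:* Put $c_0=\frac12\cos(\beta/2)$ and

$$\gamma=\frac{2\Lambda}{c_0},\quad\ell=\frac1{2N\gamma},\quad\xi_0=\frac{C_3\Lambda^2}\ell,\quad W=\sqrt{2\Lambda},\quad\delta=\frac{e^{-W}}{\xi_0}.$$

We may assume $C_3\ge1$. Then $\delta e^W\le\ell\le c_0$ and $\delta\ge e^{-C\sqrt\Lambda}/N$. Let $n$ be the least integer with $2^ne^{-2W}\ge C_3\Lambda^2$, and put $\xi_1=2^n\xi_0$. Thus $n\le C\sqrt\Lambda$.

*Step 1: Separation of directions.* A Fourier multiplier acts on a ridge function through its restriction to the line $\boldsymbol R\boldsymbol\theta$. Writing $g_j$ for the $j$th term of $g$, we therefore have

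$$\phi_{\xi_1}g=u+g_{\rm low}+g_{\rm out},$$

where

$$u=\sum_{l=0}^{n-1}\psi_{2^l\xi_0}g=\sum_j\chi(\boldsymbol\theta_j)(\phi_{\xi_1}-\phi_{\xi_0})g_j,$$

$$g_{\rm low}=\sum_j\chi(\boldsymbol\theta_j)\phi_{\xi_0}g_j,\qquad g_{\rm out}=\sum_j(1-\chi(\boldsymbol\theta_j))\phi_{\xi_1}g_j.$$

All three are ridge sums of size at most $CA$.

*Step 2: The sum $u$ is small near the vertex.* Lemma 3.2 gives $|u|\le Cn\varepsilon$ on $\Gamma''\cap\{\ell\le x_1\le c_0\}$. Lemma 3.1 applies to $u$ by the choice of $\chi$. Let $M^*=\sup_{s\le\ell}M(s)$, and split the integral in that lemma at $\ell$ and $c_0$. We obtain

$$M^*\le N\gamma\ell\,M^*+CNn^2\varepsilon^2+CNA^2e^{-\gamma c_0}.$$

Since $N\gamma\ell=1/2$ and $Ae^{-\Lambda}\le\varepsilon$, it follows that

$$M^*\le CN\Lambda\varepsilon^2.\tag{9}$$

*Step 3: Passage to the unit disk.* Let $I'$ be the arc of points $w=e^{2i\varphi}$, $|\varphi|\le\beta'/2$. For a function $U$ on $\Gamma'$ define

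$$\mathcal MU(w)=\frac1{\sqrt\pi}\int_{-W}^We^{-(t-i\varphi)^2}\,U(\delta e^{t+i\varphi})\,dt,\qquad w\in I'.\tag{10}$$

Extending the integral to $\boldsymbol R$ changes it by $O(Ae^{-W^2/2})=O(\varepsilon)$, both for $U=f$ and for $|U|\le CA$. By homogeneity,

$$\mathcal Mf(w)=e^{\alpha^2/4}\delta^\alpha F(w)+O(\varepsilon),$$

where $F(w)=e^{i\alpha\varphi}f(e^{i\varphi})$. This is $(w^\alpha+1)/2$ in case i) and $w^{1/2}$ in case ii).

Consider a term $h(\boldsymbol\theta\cdot\boldsymbol x)$ of $g_{\rm out}$. Changing the sign of $\boldsymbol\theta$ if necessary, we have $|\vartheta|<(\pi-\beta')/2$. After the substitution $s=t+\log\cos(\varphi-\vartheta)$, the extended integral (10) becomes

$$\frac1{\sqrt\pi}\int_{\boldsymbol R}e^{-(s-L(w))^2}h(\delta e^s)\,ds,\qquad L(w)=i\vartheta+\log\frac{1+we^{-2i\vartheta}}2.$$

The function $L$ is analytic in the unit disk and continuous up to $I'$, and $|\operatorname{Im}L|\le\pi$. So this integral is analytic in the disk and bounded by $e^{\pi^2}\|h\|_\infty$.

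A profile $h$ of $g_{\rm low}$ is entire of exponential type $2\xi_0$. Hence $|h(\zeta)|\le e^2\|h\|_\infty$ for $|\zeta|\le1/\xi_0=\delta e^W$. Moving the path in (10) to $t=s+i\varphi$ gives

$$\frac1{\sqrt\pi}\int_{-W}^We^{-s^2}\,h\!\left(\delta e^s\,\frac{we^{-i\vartheta}+e^{i\vartheta}}2\right)ds+O(\|h\|_\infty e^{-W^2}).$$

This integral, too, is analytic in the disk and bounded by $C\|h\|_\infty$.

By Lemma 3.2 and the choice of $n$, we have $|\phi_{\xi_1}g-f|\le C\varepsilon$ at all points used in (10). Finally, the Cauchy–Schwarz inequality in polar coordinates and (9) give

$$\int_{I'}|\mathcal Mu|\,|dw|\le\frac C\delta\left(\delta e^WM^*\right)^{1/2}\le e^{C\sqrt\Lambda}N\varepsilon.$$

Altogether, there is a function $H$, analytic in the unit disk, such that

$$|H|\le CA,\qquad\int_{I'}\left|H-e^{\alpha^2/4}\delta^\alpha F\right||dw|\le e^{C\sqrt\Lambda}N\varepsilon.\tag{11}$$

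*Step 4: The branch point.* Let $P$ be the analytic function in the disk whose real part is the harmonic measure of $I'$, with $P(0)=\omega'$. It is real on $(-1,1)$. Put

$$T=\log\frac A{N\varepsilon}\in[1,\Lambda],\qquad q=e^{T(P-\omega')}.$$

The boundary modulus of $q$ is $e^{T(1-\omega')}$ on $I'$ and $e^{-T\omega'}$ on the rest of the circle. By Cauchy's theorem, $\oint Hq\,dw=0$. On the disk slit along the negative axis, the same theorem gives, for noninteger $a>0$,

$$\left|\oint w^aq\,dw\right|=2|\sin\pi a|\int_0^1t^aq(-t)\,dt\ge cT^{-a-1}.$$

Here we used that $q(-t)>0$, and that $q(-t)\ge e^{-CTt}$ for $t\le1/2$. Take $a=\alpha$ in case i) and $a=1/2$ in case ii). Then (11) implies

$$c\,\delta^\alpha T^{-a-1}\le\left|\oint\left(H-e^{\alpha^2/4}\delta^\alpha F\right)q\,dw\right|\le e^{C\sqrt\Lambda}N\varepsilon\,e^{T(1-\omega')}+CAe^{-T\omega'}.$$

The right side is at most $e^{C\sqrt\Lambda}(N\varepsilon)^{\omega'}A^{1-\omega'}$, and the left side is at least $e^{-C\sqrt\Lambda}N^{-\alpha}$. □

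*Proof of Theorem 2.1 a):* Let $NA$ be large, and suppose that the error is at most $\varepsilon=\Phi(N,A)(NA)^{-\eta}$. Then (8) holds with $\Lambda\le C_4\log(NA)$, where $C_4$ does not depend on $\beta'$. By (1),

$$(N\varepsilon)^\omega A^{1-\omega}=N^{-\alpha}(NA)^{-\eta\omega}.$$

Proposition 3.3 now yields

$$\eta\omega\log(NA)\le C\sqrt\Lambda+(\omega-\omega')\Lambda.$$

This is false for large $NA$ if $\beta'$ is chosen with $C_4(\omega-\omega')<\eta\omega$. For bounded $NA$, the assertion follows by enlarging $A$ and decreasing $c$. □

### C. Consequences for the Euclidean Norm

**Corollary 3.4:** Let $N_\kappa(\varepsilon)$ be the least number of neurons in a logistic network that has all $|a_j|\le\varepsilon^{-\kappa}$ and approximates $\|\boldsymbol x\|$ on $[0,1]^2$ within $\varepsilon$. As $\varepsilon\to0$,

$$N_\kappa(\varepsilon)=\varepsilon^{-(1-\kappa)/4+o(1)}\quad(0\le\kappa\le1),\qquad N_\kappa(\varepsilon)=O\!\left(\log^6\frac1\varepsilon\right)\quad(\kappa>1).$$

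The lower bound holds for every bounded Borel activation function.

*Proof:* Such a network has weight at most $A=N\varepsilon^{-\kappa}$. Conversely, by repeating neurons, a network with $N$ neurons and this weight can be written with at most $2N$ neurons and all $|a_j|\le\varepsilon^{-\kappa}$. Since $\Phi(N,A)=N^{-4}\varepsilon^\kappa$, Theorem 2.1 gives the first assertion. For the second, use part b) with $A=\varepsilon^{-\kappa}$, $N=\lceil C\log^6(1/\varepsilon)\rceil$, and small $\eta$. □

**Proposition 3.5:** Fix $d\ge2$, and let $\sigma$ be bounded, Borel, and nearly exponential. With unrestricted weights, $O(\log^{d+2}(1/\varepsilon))$ neurons of type $\sigma$ approximate $\|\boldsymbol x\|$ on $[0,1]^d$ within $\varepsilon$. With all $|a_j|\le1$, at least $\varepsilon^{-1/4+o(1)}$ neurons are necessary.

*Proof:* The lower bound follows by restriction to a two-dimensional face through the origin.

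For the upper bound put $k=\lceil\log(1/\varepsilon)\rceil$ and $s=\sum_lx_l$. Then $y=\|\boldsymbol x\|^2/s^2$ lies in $[1/d,1]$. The Taylor polynomial of $\sqrt y$ at $1$, of a degree $n=O(k)$, gives

$$\|\boldsymbol x\|=p_0s+\sum_{j=1}^np_j\|\boldsymbol x\|^{2j}s^{1-2j}+O(e^{-k}),\qquad|p_j|\le2^{n+1}.$$

Put $\tau=2^{-n}e^{-k}/n$. For $a=2j-1$ apply the trapezoidal rule, as in [4], to

$$s^{-a}=\frac1{\Gamma(a)}\int_{\boldsymbol R}\exp(at-se^t)\,dt.$$

Using the strip $|\operatorname{Im}t|\le\pi/3$, we see that a step $h=c/k$ has relative error $O(2^ae^{-2\pi^2/(3h)})=O(\tau)$ for all $s>0$. Keeping only the $O(k^2)$ nodes with $|t|\le Ck$ preserves this for $\tau\le s\le d$. For $s<\tau$, the truncated sum lies between $0$ and $Cs^{-a}$, and $\|\boldsymbol x\|^{2j}s^{-a}\le\tau$.

Thus $\|\boldsymbol x\|$ is within $O(e^{-k})$ of a sum of $O(k^2)$ terms $P_m(\boldsymbol x)e^{-t_ms}$, with $t_m\ge0$ and $\deg P_m\le2n$. As in [17, Proposition 2.2], replace $x_l$ in $P_m$ by $(1-e^{-\rho x_l})/\rho$ with small $\rho>0$. The result is an exponential sum with $O(k^{d+2})$ terms. Each term can be approximated arbitrarily well by one neuron and a constant, and one further neuron supplies the constants. □

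### D. Comments

a) The large weight in the example of the identity in [17] is cheap to remove. By Lemma 2.2, the identity is approximated within $\varepsilon$ by $O(\log^3(1/\varepsilon))$ logistic neurons of total weight $O(\log(1/\varepsilon))$. For the norm in two variables, Corollary 3.4 excludes any such remedy.

b) The exponent of $A$ in (1) is the ratio of the directions that miss the sector to those that cross it. It tends to $0$ as $\beta\to\pi$. Applying Theorem 2.1 a) to sectors inside a half disk, we see that polynomially bounded weights leave an error of at least $N^{-1-\alpha-o(1)}$ there.

c) The construction of Section II is noniterative, like the algorithms in [17]. Its input weights and offsets are set in advance and are bounded by a power of $NA$. The lower bound places no restriction on them.

## IV. Harmonic Functions and Exponentially Large Weights

### A. Explanation

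In Theorem 2.1, every algebraic order is reached with weights of some polynomial size. We now give a class for which no polynomial bound on the weights is enough.

Let $\|\cdot\|_2$ be the mean-square norm on the unit disk, with area normalized to $1$. For $r>0$, the harmonic Sobolev class $\mathcal H^r$ consists of the functions

$$f=\operatorname{Re}\sum_{n\ge0}c_nz^n,\qquad\sum_{n\ge0}(n+1)^{2r-1}|c_n|^2\le1.$$

Put

$$E^\sigma_r(N,A)=\sup_{f\in\mathcal H^r}\inf_g\|f-g\|_2,$$

where $g$ runs through the networks of type $\sigma$ with at most $N$ neurons and weight at most $A$.

Call $\sigma$ *sectorial* if its restrictions to the two open half lines extend to bounded analytic functions on sectors $|\arg(\pm t)|<\vartheta_0$, for some $\vartheta_0>0$. Examples are $\sigma^L$, $\tanh$, $e^t\wedge1$, $\arctan$, the error function, and the Heaviside function.

**Theorem 4.1:** Let $r>0$ and $N\ge4$.

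a) If $\sigma$ is nearly exponential, then $E_r^\sigma(N,\infty)\le CN^{-r}$. For $\sigma^L$, weight $N^{CN}$ suffices.

b) If $\sigma$ is sectorial and $A\ge1$, then $E_r^\sigma(N,A)\ge c\,(N\log^2(NA))^{-r/2}$.

c) For $\sigma=\sigma^L$ and $A\ge N^2$, we have $E_r^\sigma(N,A)\le C\,(N/\log^3N)^{-r/2}$.

For the logistic function, the order is thus $N^{-r/2+o(1)}$ throughout the range $N^2\le A\le\exp(N^{o(1)})$.

Let $U_n$ be the Chebyshev polynomials of the second kind. We use their classical relation to the Zernike polynomials, cf. [9]:

$$U_n(\boldsymbol\theta\cdot\boldsymbol x)=\sum_{a+b=n}Z_{ab}(\boldsymbol x)\,e^{-i(a-b)\vartheta}.\tag{12}$$

The $Z_{ab}$, $a,b\ge0$, are orthogonal on the disk. They satisfy $\|Z_{ab}\|_2^2=1/(a+b+1)$, $Z_{n0}=z^n$, and $Z_{0n}=\bar z^n$. The coefficient of $U_n$ in a bounded profile $h$ is

$$\hat h(n)=\frac1{\pi i}\int_{-\pi}^\pi h(\cos\varphi)\sin\varphi\;e^{i(n+1)\varphi}\,d\varphi.\tag{13}$$

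### B. A Determinant Estimate

**Lemma 4.2:** Let $\sigma$ be sectorial, $h(t)=\sigma(\lambda t+b)$, $m\ge2$, and $L\ge1$. There are a real number $\varphi_0$ and polynomials $P_\pm$ of degree at most $CL$ such that

$$\left|\hat h(n)-e^{in\varphi_0}P_+(n)-e^{-in\varphi_0}P_-(n)\right|\le Ce^{-L}\qquad(m/2\le n\le3m/2).$$

The constant $C$ depends only on $\sigma$.

*Proof:* The case $\lambda=0$ is trivial. Otherwise put $t_0=-b/\lambda$, and choose $\varphi_0\in[0,\pi]$ so that $\cos\varphi_0$ is the point of $[-1,1]$ nearest to $t_0$. Let $\Delta(s)$ be the distance from $s$ to $\{\pm\varphi_0\}+2\pi\boldsymbol Z$. If $\varphi=s+iy$ with $0\le y\le c\Delta(s)$, each sine in

$$\cos\varphi-\cos\varphi_0=-2\sin\frac{\varphi-\varphi_0}2\,\sin\frac{\varphi+\varphi_0}2$$

makes an angle $O(c)$ with the real axis. For small $c$, the point $\cos\varphi-t_0$ therefore stays in the sectors of analyticity. This also holds for $|t_0|>1$, because the additional real term then points into the same sector.

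We may thus move the path in (13) to $\varphi=s+ic\Delta(s)$; the contributions at $\pm\pi$ cancel by periodicity. On the new path, $|e^{i(n+1)\varphi}|\le e^{-cm\Delta(s)/2}$. The part with $\Delta(s)\ge2L/(cm)$ contributes $O(e^{-L})$. On the remaining parts, $|(n+1)(\varphi\mp\varphi_0)|\le CL$. There we replace $e^{i(n+1)(\varphi\mp\varphi_0)}$ by its Taylor polynomial of degree $O(L)$, with error $O(e^{-L})$. □

**Proposition 4.3:** Let $\sigma$ be sectorial, $m\ge8$, and $A\ge1$. If a network $g$ of type $\sigma$ with $N$ neurons and weight at most $A$ satisfies

$$\|g-\operatorname{Re}z^m\|_2\le\frac1{20\sqrt m},$$

then $N\ge c\,m^2/\log^2(Am)$.

*Proof:* Write $g=\sum_ja_jh_j(\boldsymbol\theta_j\cdot\boldsymbol x)$, with $h_j$ as in Lemma 4.2, and define

$$G(a,b)=\sum_ja_j\hat h_j(a+b)\,e^{-i(a-b)\vartheta_j}\qquad(a+b\ge0).$$

For $a,b\ge0$ this is the coefficient of $Z_{ab}$ in $g$, by (12). For negative $b$ we know only that $|G(a,b)|\le CA$.

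Put $k=\lfloor m/4\rfloor$. Let $\mathbf G$ be the $k^2\times k^2$ matrix with entries

$$G(m+a-a',\,b-b'),$$

where the row index $(a,b)$ and the column index $(a',b')$ range over $\{0,\dots,k-1\}^2$. The sum of the two arguments always lies in $[m/2,3m/2]$.

Let $\mathbf E$ agree with $\mathbf G-\frac12\mathbf I$ where $b\ge b'$, and let it vanish elsewhere. The nonzero entries in a row of $\mathbf E$ are distinct Zernike coefficients of $g-\operatorname{Re}z^m$. So each row has Euclidean norm at most $\sqrt{2m}/(20\sqrt m)<0.08$. The matrix $\mathbf T=\mathbf G-\mathbf E$ is block triangular, and

$$\det\mathbf T=2^{-k^2},\qquad\|\mathbf T\|\le CAk^2.\tag{14}$$

Apply Lemma 4.2 with $L=C\log(Am)$, $C$ large. A polynomial of degree $l$ in $m+(a+b)-(a'+b')$ defines a matrix of rank at most $l+1$. The exponential factors merely multiply rows and columns by scalars. Hence $\mathbf G$ differs by at most $1/(100k)$ in each entry from a matrix of rank $\rho\le CNL$. It follows that $\mathbf T$ is the sum of a matrix of rank $\rho$ and a matrix with squared Frobenius norm at most $k^2/64$.

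If $\rho>k^2/2$, the assertion is clear. Otherwise, the squares of the $k^2-\rho$ smallest singular values of $\mathbf T$ have mean at most $1/32$. The geometric mean of these singular values is then less than $1/4$. By (14),

$$2^{-k^2}\le(CAk^2)^\rho\,4^{-(k^2-\rho)}.$$

Thus $\rho\log(4CAk^2)\ge k^2\log2$, and the assertion follows from $\rho\le CN\log(Am)$. □

### C. Proof of Theorem 4.1

For b), put $c_m=(m+1)^{1/2-r}$, so that $c_m\operatorname{Re}z^m\in\mathcal H^r$. Dividing a network by $c_m$ multiplies its weight by at most $(m+1)^r$. Take $m=\lceil C\sqrt N\log(NA)\rceil$ with $C$ large. Proposition 4.3 then shows that the error exceeds $c_m/(20\sqrt m)\ge cm^{-r}$.

For the upper bounds we may assume that $N$ is large. Truncating the series of $f\in\mathcal H^r$ at degree $m$ costs at most $m^{-r}$. Moreover,

$$\sum_{k\le m}|c_k|\le m+1,\qquad\sum_{k\le m}(k+1)|c_k|\le(m+1)^2.$$

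Put $n=2m+1$ and $\vartheta_j=2\pi j/n$ for $0\le j<n$.

For a), let $0<s\le1$ and expand

$$e^{s\,\boldsymbol\theta\cdot\boldsymbol x}=\sum_{a,b\ge0}\frac{(sz/2)^a(s\bar z/2)^b}{a!\,b!}\,e^{-i(a-b)\vartheta}.$$

Let $0\le k\le m$. Averaging against $e^{ik\vartheta_j}$ retains the pairs with $a-b\equiv k\pmod n$. All of these, except $(k,0)$, have $\max(a,b)>k$. Therefore, uniformly on the disk and in $k$,

$$z^k=k!\left(\frac2s\right)^k\frac1n\sum_je^{ik\vartheta_j}e^{s\,\boldsymbol\theta_j\cdot\boldsymbol x}+O(s).$$

With $s=m^{-r-1}$, we approximate $f$ within $Cm^{-r}$ by $n$ exponentials, whose coefficients have moduli summing to at most $m^{Cm}$. Write each exponential as $e\cdot e^t$ with $t\le0$, and replace it by a neuron and a constant. This takes $2m+2$ neurons. In the logistic case we use the inequality

$$\left|\frac{\sigma^L(t+b)}{\sigma^L(b)}-e^t\right|\le e^b\qquad(t\le0)$$

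from [17, Section III-B], with $b=-Cm\log m$. The weight then remains at most $m^{Cm}$. Take $m=\lfloor N/2\rfloor-1$.

For c), formula (12) gives

$$z^k=\frac1n\sum_je^{ik\vartheta_j}U_k(\boldsymbol\theta_j\cdot\boldsymbol x),\qquad0\le k\le m.$$

So the truncated series is a sum of $n$ ridge polynomials of degree at most $m$. The maxima of their profiles on $[-1,1]$ sum to at most $(m+1)^2$. By Bernstein's inequality for ellipses, each profile grows at most by a constant factor within distance

$$\varrho(t)=\frac cm\sqrt{1-t^2+m^{-2}}$$

of $t\in[-1,1]$. Apply Lemma 2.2 with this $\varrho$, so that $K\le Cm$, and with $k=\lceil C\log m\rceil$. We obtain error $O(m^{-r})$ with $O(m^2\log^3m)$ neurons and weight $O(m^3\log m)$. The choice $m=\lfloor c\sqrt{N/\log^3N}\rfloor$ completes the proof. □

## V. Discussion

The large output weights produced by polynomial methods can be essential to their efficiency. Cancellation among real ridge functions gives access to the complex direction $(1,i)$. At a convex corner, the price of this continuation is governed by harmonic measure, and Theorem 2.1 shows that no choice of bounded activation function or input weights improves the resulting exponents. For the harmonic classes, a logistic network with polynomially bounded weight needs, up to logarithms, the square of the number of neurons used by a linear method with preset input weights. Both lower bounds apply to any training procedure that keeps the output weights small.

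Several questions remain open. We have not removed the factors $(NA)^{\pm\eta}$ from Theorem 2.1, and its upper bound is proved only for the logistic function, and hence for $\tanh$. The exact exponents in dimensions $d\ge3$ are not determined. For the harmonic classes, we have not determined how the order changes between subexponential weights and weights of size $N^{CN}$.
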